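# Feature–Proxy Gap and Training Error of Softmax-Loss under Slight Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based metric learning relies on training to bring each feature vector close to the proxy of its class. Lee bounded the gap between them and proposed to reduce it by penalizing the mean of the proxies. This study determines how much such a penalty can achieve. We analyze global minimizers with free unit features, unit proxies and no bias, keeping the dimension and logit scale fixed while the number of classes grows.

If the class imbalance is small, but above a stretched-exponential threshold, most classes have a gap proportional to the imbalance, whatever the penalty weight. For logit scales up to half the dimension, we find the exact worst-case constant with and without the penalty. In dimensions 2, 3 and 4, we give class sizes with ratios arbitrarily close to one for which every global minimizer has training accuracy arbitrarily close to zero. In every dimension, bounded nonvanishing imbalance sends the accuracy to zero if the optimal proxies receive a fixed, arbitrarily small noise and the features are optimized again. With equal class sizes and dimension at least 4, the accuracy under the same noise tends to one.

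**keywords:** Deep Metric Learning, Softmax-Loss, Proxy, Class Imbalance, Neural Collapse, Spherical Design

# Chapter 1. Introduction

Image retrieval and face verification systems compare images through their embeddings in a unit sphere. A convenient way to learn the embedding is to give every class a trainable vector, called its proxy, and to apply the softmax loss to the similarities between features and proxies. The usual justification of this method requires the features to end up near their proxies [2].

Lee [1] examined this requirement for fixed proxies. He gave three proxies on a circle for which the loss-minimizing feature of one class is nearer to a wrong proxy. He also bounded the gap between the minimizing feature and its proxy from both sides. The upper bound led him to add the penalty $\alpha\|\bar{\mathbf w}\|$ to the loss, where $\bar{\mathbf w}$ is the mean proxy.

The proxies in that example were chosen by hand, and one may hope that trained proxies avoid the problem, especially with the penalty. The aim of this study is to show that they need not. When classes are numerous relative to the dimension, a slight difference in class sizes produces a gap at every global minimizer. The penalty lowers the worst-case gap only by a constant factor, which we compute for a range of scales that includes Lee's. In dimensions up to four, the error in Lee's example can occur for nearly all classes at once. In higher dimensions we prove this after a small random perturbation of the proxies.

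# Chapter 2. Related Works and Preliminaries

## 2.1 Basic Concepts and Notations

Fix a dimension $D\ge2$ and a logit scale $\beta>0$. The scale in [1] is $\beta=1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^D$, with uniform probability measure $\sigma$ and spherical gradient $\nabla$.

There are $C$ classes, and $\mathbb E_c$ stands for $\frac1C\sum_c$. Class $c$ has $n_c\ge1$ images, and $N=\sum_c n_c$. We measure imbalance by
$$a_c=\frac{Cn_c}{N},\qquad \varepsilon_1=\mathbb E_c|a_c-1|,\qquad \varepsilon_2=\big(\mathbb E_c(a_c-1)^2\big)^{1/2}.$$

**Definition 1.** *Let $\mathbf Y$ list an orthonormal basis of the spherical harmonics of degrees $1,\dots,t$. A penalty of order $t$ is a norm $R(\mathbf W)$ of the vector $\mathbb E_c\mathbf Y(\mathbf w_c)$. Order $0$ means $R=0$.*

Lee's penalty has order 1 for every $\alpha>0$. A penalty of order $t$ vanishes exactly on the *spherical $t$-designs*, the configurations on which every polynomial of degree at most $t$ has the same average as under $\sigma$.

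The training objective is
$$-\frac1N\sum_{c=1}^C\sum_{i=1}^{n_c}\log\frac{\exp(\beta\mathbf w_c^\top\mathbf f_{c,i})}{\sum_j\exp(\beta\mathbf w_j^\top\mathbf f_{c,i})}+R(\mathbf W),\tag{2.1}$$
minimized over all $\mathbf f_{c,i},\mathbf w_c\in\mathbb S$.

Given the proxies, let $\mathbf x_c\in\mathbb S$ minimize the loss of an image of class $c$. The *gap* of the class is $\|\mathbf x_c-\mathbf w_c\|$. The class is *correct* if $\mathbf w_c^\top\mathbf x_c\ge\mathbf w_j^\top\mathbf x_c$ for all $j$, so ties count as correct. The *accuracy* is the fraction of images that belong to correct classes.

The letter $A$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $D,\beta,t$. In particular, they do not depend on the penalty weight.

## 2.2 Known Results on Global Minimizers

The coincidence of features and proxies is one part of neural collapse [3]. For equal class sizes and $C\le D+1$, it holds at global minimizers [4, 5]. For more classes, Jiang et al. [7] study it in the limit $\beta\to\infty$, and Alcala et al. [8] prove it in that limit for $D+2\le C\le2D$. If the classes are equal and features are constrained to equal their proxies, minimizers become uniformly distributed as $C\to\infty$ [4, 6].

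For unequal classes, Fang et al. [9] found that strong imbalance merges the small classes. Thrampoulidis et al. [10] and Hong and Ling [11] showed that imbalance breaks the alignment of features and classifiers in unnormalized models, and [11] gives the exact merging threshold for two class sizes. These analyses use convex reformulations that need the dimension to be about as large as the number of classes.

We work in fixed dimension and at finite scale, where those reformulations are unavailable. The imbalance can be arbitrarily slight. The errors we find are strict, so they are not ties between merged classes.

## 2.3 The Softmax Kernel

Put
$$K(\mathbf x,\mathbf w)=e^{\beta\mathbf x^\top\mathbf w}/Z,\qquad Z=\int e^{\beta\mathbf x^\top\mathbf w}\,d\sigma(\mathbf w).$$
Then $e^{-2\beta}\le K\le e^{2\beta}$. On spherical harmonics of degree $k$, the operator $-\Delta$ and the integral operator of $K$ have the eigenvalues
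$$\lambda_k=k(k+D-2),\qquad \kappa_k=\frac{I_{k+D/2-1}(\beta)}{I_{D/2-1}(\beta)},$$
where $I_n$ is the modified Bessel function.

Write $g_k$ for the degree-$k$ part of a function $g$, and $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$. The reproducing kernel Hilbert space $H$ of $K$ has the norm
$$\|g\|_H^2=\sum_{k\ge0}\|g_k\|_\sigma^2/\kappa_k .$$
It contains the polynomials. It embeds compactly in $C^3(\mathbb S)$, since $\kappa_k$ decays faster than every power of $k$. The power series of the exponential shows that its members are restrictions of entire functions and that $\mathbf w\mapsto K(\cdot,\mathbf w)$ is a smooth map into $H$.

We use three published results.

- **Designs [12].** For every $T\ge1$ and every $C\ge A_DT^{D-1}$, there is a spherical $T$-design with $C$ points.
- **Bessel ratios [13].** For $n\ge0$, we have $I_n(\beta)/I_{n+1}(\beta)\ge\big(n+\tfrac12+\sqrt{\beta^2+(n+\tfrac12)^2}\big)/\beta$.
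- **Matrix scaling [14].** For a symmetric matrix $(K_{cj})$ with positive entries, there are $\phi_c>0$ such that $\mathbb E_j\phi_c\phi_jK_{cj}=1$ for all $c$.

# Chapter 3. Analysis of Softmax-Loss with Unequal Classes

We test the following premise of proxy-based learning.

**Assumption:** After training, features are close enough to their own proxies to be classified by them.

Section 3.1 shows that imbalance makes the optimal proxies non-uniform. Section 3.2 computes the resulting gap, and Section 3.3 shows that the gap causes errors.

## 3.1 Location of the Optimal Feature Vectors and Proxies

Define
$$u(\mathbf x)=\mathbb E_jK(\mathbf x,\mathbf w_j)-1,\qquad v=\log(1+u).$$
The function $u$ has mean zero, and the reproducing property gives
$$\langle u,g\rangle_H=\mathbb E_cg(\mathbf w_c)-\int g\,d\sigma,\qquad \|u\|_H^2=\mathbb E_cu(\mathbf w_c)\le e^{2\beta}.\tag{3.1}$$
In particular, $\|u\|_H\to0$ implies that the empirical distribution of the proxies converges weakly to $\sigma$.

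After subtracting $\log(CZ)-\beta$, the loss of a feature $\mathbf x$ in class $c$ is $\frac\beta2\|\mathbf x-\mathbf w_c\|^2+v(\mathbf x)$. Let $\ell_c$ be its minimum. Minimizing (2.1) amounts to minimizing
$$F(\mathbf W)=\mathbb E_ca_c\ell_c+R(\mathbf W).$$

If all proxies coincide, every feature is optimal, and we set $\mathbf x_c=\mathbf w_c$. In that case $F\ge\beta-\log Z>0$. The proof of Proposition 3 gives $\min F\le o(1)$, so such proxies are not optimal for large $C$.

Equation (3.2) below is the Lagrange condition of [1, Proposition 3].

**Proposition 1.** *Unless all proxies coincide, $\mathbf x_c$ is unique. In all cases $\mathbf x_c^\top\mathbf w_c\ge0$, and*
$$\mathbf w_c-(\mathbf w_c^\top\mathbf x_c)\mathbf x_c=\nabla v(\mathbf x_c)/\beta,\tag{3.2}$$
$$\|\nabla u(\mathbf w_c)\|/A\le\|\mathbf x_c-\mathbf w_c\|\le A\|u\|_H,\qquad|\ell_c|\le A\|u\|_\infty,\tag{3.3}$$
$$\mathbf x_c-\mathbf w_c=-\nabla u(\mathbf w_c)/\beta+O(\|u\|_H^2),\tag{3.4}$$
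$$\ell_c=u(\mathbf w_c)-\tfrac12u(\mathbf w_c)^2-\tfrac1{2\beta}\|\nabla u(\mathbf w_c)\|^2+O(\|u\|_H^3).\tag{3.5}$$

*Proof.* Suppose the proxies are not all equal. The function $\log\sum_j\exp(\beta(\mathbf w_j-\mathbf w_c)^\top\mathbf x)$ is convex on $\mathbb R^D$ and has negative derivative in the direction $\mathbf w_c$. Its minimizers over the unit ball therefore form a convex subset of $\mathbb S$, which is a single point. At that point the negative gradient is a positive multiple of $\mathbf x_c$. Hence $\mathbf x_c^\top\mathbf w_c>0$.

Stationarity on $\mathbb S$ gives (3.2). Comparing $\mathbf x_c$ with $\mathbf w_c$ gives
$$\tfrac\beta2\|\mathbf x_c-\mathbf w_c\|^2\le v(\mathbf w_c)-v(\mathbf x_c)\le A\|u\|_H\|\mathbf x_c-\mathbf w_c\|.$$
By (3.2),
$$\beta\|\mathbf x_c-\mathbf w_c\|\ge\|\nabla v(\mathbf x_c)\|\ge\|\nabla v(\mathbf w_c)\|-A\|\mathbf x_c-\mathbf w_c\|.$$
Together with $\min v\le\ell_c\le v(\mathbf w_c)$, these inequalities prove (3.3).

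In (3.2), both $1-\mathbf w_c^\top\mathbf x_c$ and $\nabla v(\mathbf x_c)-\nabla u(\mathbf w_c)$ are $O(\|u\|_H^2)$. This proves (3.4). Substituting (3.4) in the loss and expanding the logarithm gives (3.5). □

Next we show that the unweighted loss controls the non-uniformity of the proxies. The combination of symmetric scaling and a positive definite kernel in the proof is borrowed from entropic optimal transport [15].

**Proposition 2.** *For all proxies, $\mathbb E_c\ell_c\ge\|u\|_H^2/A$.*

*Proof.* Write $(\mathbf x_c+\mathbf w_c)/2=r_c\mathbf m_c$ with $r_c>0$ and $\mathbf m_c\in\mathbb S$. Put $\mathbf d_c=(\mathbf x_c-\mathbf w_c)/2$. We have $r_c^2+\|\mathbf d_c\|^2=1$, and Proposition 1 gives $r_c\ge\|\mathbf d_c\|$. Therefore
$$|r_c-r_j|\le\big|\|\mathbf d_c\|-\|\mathbf d_j\|\big|\le\|\mathbf d_c-\mathbf d_j\|.$$
It follows that
$$\begin{aligned}(\mathbf x_c-\mathbf x_j)^\top(\mathbf w_c-\mathbf w_j)&=r_cr_j\|\mathbf m_c-\mathbf m_j\|^2+(r_c-r_j)^2-\|\mathbf d_c-\mathbf d_j\|^2\\&\le r_cr_j\|\mathbf m_c-\mathbf m_j\|^2.\end{aligned}$$

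Choose $\phi_c>0$ so that $q_{cj}=\phi_c\phi_jK(\mathbf m_c,\mathbf m_j)$ has row averages 1, and put $\bar\phi=\mathbb E_c\phi_c$. Both $\phi_c\bar\phi$ and $\bar\phi^2$ lie in $[e^{-2\beta},e^{2\beta}]$, so $\phi_c\in[e^{-3\beta},e^{3\beta}]$. Jensen's inequality and the symmetry of $q$ give
$$\begin{aligned}\mathbb E_c\ell_c&=\beta-\log Z+\mathbb E_c\log\mathbb E_je^{\beta\mathbf x_c^\top(\mathbf w_j-\mathbf w_c)}\\
&\ge\beta-\log Z-\mathbb E_c\mathbb E_j\,q_{cj}\Big[\tfrac\beta2(\mathbf x_c-\mathbf x_j)^\top(\mathbf w_c-\mathbf w_j)+\log q_{cj}\Big]\\
&\ge B_1+B_2,\end{aligned}$$
where
$$B_1=-2\,\mathbb E_c\log\phi_c,\qquad B_2=\tfrac\beta2\,\mathbb E_c\mathbb E_j\,q_{cj}(1-r_cr_j)\|\mathbf m_c-\mathbf m_j\|^2\ge0.$$

The function $g=\mathbb E_c\phi_cK(\cdot,\mathbf m_c)$ has $\|g\|_H=1$ and constant part $\bar\phi$. Thus $\|g-\bar\phi\|_H^2=1-\bar\phi^2\le-2\log\bar\phi$. Strong concavity of the logarithm now gives
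$$B_1\ge\|g-\bar\phi\|_H^2+\mathbb E_c(\phi_c-\bar\phi)^2/A.$$
Let $\tilde u=\mathbb E_cK(\cdot,\mathbf m_c)-1$. Since
$$\bar\phi\,\tilde u=(g-\bar\phi)-\mathbb E_c(\phi_c-\bar\phi)K(\cdot,\mathbf m_c),$$
we obtain $\|\tilde u\|_H^2\le AB_1$.

Suppose $\|\mathbb E_c\mathbf m_c\|>\frac12$. Testing $\tilde u$ against a linear function gives $B_1\ge1/A$. This suffices, because $\|u\|_H$ is bounded.

Otherwise $\mathbb E_j\|\mathbf m_c-\mathbf m_j\|^2\ge1$ for every $c$. Also $1-r_cr_j\ge1-r_c=\frac12\|\mathbf w_c-\mathbf m_c\|^2$. Hence
$$\|u-\tilde u\|_H^2\le A\,\mathbb E_c\|\mathbf w_c-\mathbf m_c\|^2\le AB_2,$$
and the triangle inequality finishes the proof. □

To construct competitors, we need to move proxies without changing the penalty.

**Lemma 1.** *Suppose that $\mathbf w_1,\dots,\mathbf w_C\in\mathbb S$ satisfy*
$$\mathbf G:=\big(\mathbb E_c\nabla Y_i(\mathbf w_c)^\top\nabla Y_l(\mathbf w_c)\big)_{i,l}\succeq\tfrac12\mathbf I.\tag{3.6}$$
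*Let $\boldsymbol\xi_c$ be tangent at $\mathbf w_c$ with $\|\boldsymbol\xi_c\|\le1$, and put $\mathbf b=(\mathbb E_c\nabla Y_i(\mathbf w_c)^\top\boldsymbol\xi_c)_i$. There are smooth curves $\mathbf w_c(h)\in\mathbb S$, defined for $|h|\le1/A$ and starting at $\mathbf w_c$, along which $\mathbb E_c\mathbf Y(\mathbf w_c(h))$ is constant. They satisfy*
$$\mathbf w_c'(0)=\boldsymbol\xi_c+O(\|\mathbf b\|),\qquad\|\mathbf w_c'(h)\|+\|\mathbf w_c''(h)\|\le A\big(\|\boldsymbol\xi_c\|+\mathbb E_j\|\boldsymbol\xi_j\|\big).$$

*Proof.* Let $\mathbf w_c(h,\mathbf p)$ be the normalization of $\mathbf w_c+h\boldsymbol\xi_c+\sum_ip_i\nabla Y_i(\mathbf w_c)$. For $t=0$ there is no $\mathbf p$, and these curves suffice.

Otherwise put $\Psi(h,\mathbf p)=\mathbb E_c\mathbf Y(\mathbf w_c(h,\mathbf p))$. Its derivatives up to order three are bounded independently of $C$, and $\partial_{\mathbf p}\Psi(0,0)=\mathbf G$. The implicit function theorem gives $\mathbf p(h)$ on $|h|\le1/A$ such that $\mathbf p(0)=0$, the value of $\Psi$ is constant, and $(\partial_{\mathbf p}\Psi)^{-1}$ stays bounded.

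Each of these derivatives that involves $h$ is $O(\mathbb E_j\|\boldsymbol\xi_j\|)$. Implicit differentiation gives the same bound for $\mathbf p'$ and $\mathbf p''$, as well as $\mathbf p'(0)=-\mathbf G^{-1}\mathbf b$. The chain rule gives the stated estimates. □

Under $\sigma$, the matrix in (3.6) is diagonal with entries $\lambda_k\ge1$. By (3.1), condition (3.6) therefore holds whenever $\|u\|_H$ is small enough.

For each large $C$, fix a $T$-design $\mathbf z_1,\dots,\mathbf z_C$ with $T\ge C^{1/(D-1)}/A$. Put
$$e_C=\|\mathbb E_cK(\cdot,\mathbf z_c)-1\|_H,\qquad\omega_C=\exp\big(-C^{1/(D-1)}\big).$$
The Taylor terms of $K$ up to degree $T$ are averaged exactly by the design. Hence $e_C^2\le2\sum_{n>T}\beta^n/n!$, which gives $e_C=o(\omega_C)$. The fast decay of this kernel is used for a similar purpose in [4].

**Lemma 2.** *Let $V$ be a finite sum of harmonics of degrees greater than $t$. For large $C$ and $0<h\le1/A$, there are proxies $\mathbf z_c(h)$ with zero penalty and $\|\mathbf z_c(h)-\mathbf z_c\|\le Ah$, whose function $u^h$ satisfies*
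$$\|u^h-hV\|_H\le e_C+Ah^2+h\cdot o(1).$$
*Here $A$ may depend on $V$, and $o(1)$ refers to $C\to\infty$, uniformly in $h$.*

*Proof.* Put $\psi=\sum_kV_k/(\kappa_k\lambda_k)$. Apply Lemma 1 to the design with $\boldsymbol\xi_c=\nabla\psi(\mathbf z_c)$, rescaling $h$ if necessary. For large $C$, the design property and orthogonality give $\mathbf b=0$. Taylor expansion in $H$ yields
$$u^h=u^0+h\,\mathbb E_c\nabla_{\mathbf w}K(\cdot,\mathbf z_c)^\top\nabla\psi(\mathbf z_c)+O(h^2).$$
The average converges in $H$ to the corresponding integral over $\sigma$. Integration by parts identifies that integral as $\int K(\cdot,\mathbf w)(-\Delta\psi)(\mathbf w)\,d\sigma=V$. □

**Proposition 3.** *For large $C$, every global minimizer satisfies*
$$\|u\|_H\le A(\varepsilon_1+e_C),\qquad R(\mathbf W)\le A(\varepsilon_1+e_C)^2.$$
*If $\varepsilon_1\ge\omega_C$, it also satisfies $\|u\|_\infty\ge\varepsilon_1/A$.*

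*Proof.* Proposition 2, (3.3) and $\ell_c\le u(\mathbf w_c)$ give, for all proxies,
$$\frac{\|u\|_H^2}A-A\varepsilon_1\|u\|_\infty+R\ \le\ F\ \le\ \|u\|_H^2+\mathbb E_c(a_c-1)u(\mathbf w_c)+R.\tag{3.7}$$
The design shows that $\min F\le e_C^2+A\varepsilon_1e_C$. The left inequality then proves the first two claims.

For the last claim, fix a nonzero harmonic $V$ of degree $t+1$. Order the classes so that $a_c$ decreases, and the design so that $V(\mathbf z_c)$ increases. The sequence $T_i=-\frac1C\sum_{c\le i}V(\mathbf z_c)$ is concave, vanishes at $0$ and $C$, and has maximum $\frac12\mathbb E_c|V(\mathbf z_c)|$. With $p_i=i/C$, it follows that
$$T_i\ge\tfrac12p_i(1-p_i)\,\mathbb E_c|V(\mathbf z_c)|.$$
Also $a_c-1=\sum_{i<C}(a_i-a_{i+1})(\mathbf 1_{c\le i}-p_i)$, so $\varepsilon_1\le2\sum_{i<C}(a_i-a_{i+1})p_i(1-p_i)$. Therefore
$$\mathbb E_c(a_c-1)V(\mathbf z_c)=-\sum_{i<C}(a_i-a_{i+1})T_i\le-\frac{\varepsilon_1}4\mathbb E_c|V(\mathbf z_c)|\le-\frac{\varepsilon_1}A.$$

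Use Lemma 2 with $h=\theta\varepsilon_1$ for a fixed small $\theta$. Since $\omega_C\le\varepsilon_1\le2$, the right inequality in (3.7) gives
$$\min F\le\big(A\theta^2-\theta/A+o(1)\big)\varepsilon_1^2.$$
For a suitable $\theta$ and large $C$, this is at most $-\varepsilon_1^2/A$. The left inequality now forces $\|u\|_\infty\ge\varepsilon_1/A$. □

## 3.2 The Limit of Improving Softmax Loss by a Penalty

With equal class sizes, Propositions 1 and 3 make every gap $o(\omega_C)$. With unequal sizes, the gap has the order of the imbalance.

**Theorem 1.** *For every $\delta>0$ there are $\eta,\varepsilon_0,C_0>0$, depending only on $\delta,D,\beta,t$, with the following property. Suppose $C\ge C_0$ and $\omega_C\le\varepsilon_1\le\varepsilon_0$. At every global minimizer, all gaps are at most $A\varepsilon_1$, and at least $(1-\delta)C$ gaps are at least $\eta\varepsilon_1$.*

*Proof.* The upper bound follows from (3.3) and Proposition 3.

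If the lower bound fails, there is a sequence of minimizers with $C\to\infty$ and $\omega_C\le\varepsilon_1\to0$ in which at least $\delta C$ gaps are uniformly $o(\varepsilon_1)$. Along a subsequence, $u/\varepsilon_1$ converges in $C^1$ to some $U\in H$, and the proxy distribution converges to $\sigma$.

By Proposition 3, $U\ne0$. As $U$ is analytic and has mean zero, $\sigma\{\nabla U=0\}=0$. On the other hand, (3.4) and weak convergence give $\sigma\{\|\nabla U\|\le s\}\ge\delta$ for every $s>0$. This is a contradiction. □

For the exact constant, define
$$\rho_k=\frac1{\kappa_k}-\frac12-\frac{\lambda_k}{2\beta},\qquad\gamma_k=\frac{\sqrt{\lambda_k}}{2\beta\rho_k},\qquad\operatorname{Gap}=\big(\mathbb E_c\|\mathbf x_c-\mathbf w_c\|^2\big)^{1/2}.$$

**Lemma 3.** *The numbers $\rho_k$ are positive and strictly increasing. If $\beta\le D/2$, then $\gamma_1>\gamma_2>\cdots$.*

*Proof.* Put $b_k=(\lambda_{k+1}-\lambda_k)/(2\beta)=(2k+D-1)/(2\beta)$. The Bessel inequality gives $1/\kappa_{k+1}>(1+b_k)/\kappa_k$, and in particular $1/\kappa_k\ge1$. Thus $\rho_0=\frac12$ and $\rho_{k+1}-\rho_k>b_k/\kappa_k-b_k\ge0$.

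If $\beta\le D/2$ and $k\ge1$, then $b_k\ge1$ and $\lambda_k\ge\beta$. Hence
$$\rho_{k+1}-2\rho_k>\frac{b_k-1}{\kappa_k}+\frac12-b_k+\frac{\lambda_k}{2\beta}\ge0.$$
Since $\lambda_{k+1}\le4\lambda_k$, the second claim follows. □

**Theorem 2.** *Fix a penalty of order $t$. Let $C\to\infty$ and $\varepsilon=\varepsilon(C)\to0$, with $\varepsilon\ge\omega_C$.*

*(a) For every $\beta$, there are class sizes with $\varepsilon_2\sim\varepsilon$ and $\max_c|a_c-1|=O(\varepsilon)$ for which every global minimizer has*
$$\operatorname{Gap}=(\gamma_{t+1}+o(1))\,\varepsilon.$$

*(b) If $\beta\le D/2$, then for all class sizes with $\varepsilon_2\sim\varepsilon$, every global minimizer has*
$$\operatorname{Gap}\le(\gamma_{t+1}+o(1))\,\varepsilon.$$

*Proof.* Take any class sizes with $\varepsilon_2\sim\varepsilon$ and any sequence of minimizers. Put $s_c=(a_c-1)/\varepsilon$. It suffices to prove the claims along a subsequence of each subsequence.

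By Proposition 3, the proxy distribution tends to $\sigma$, and we may assume that $u/\varepsilon\to U$ weakly in $H$ and strongly in $C^1$. Since $R=O(\varepsilon^2)$, we have $U_k=0$ for $k\le t$.

We may also assume that the signed measures $\mathbb E_cs_c\delta_{\mathbf w_c}$ converge weakly. Cauchy–Schwarz bounds the limit of $|\mathbb E_cs_cg(\mathbf w_c)|$ by $\|g\|_\sigma$ for continuous $g$. The limit measure therefore has a density $S$ with $\|S\|_\sigma\le1$. Define
$$\begin{aligned}J(V)&=\|V\|_H^2-\tfrac12\|V\|_\sigma^2-\tfrac1{2\beta}\|\nabla V\|_\sigma^2+\int SV\,d\sigma\\&=\sum_k\Big(\rho_k\|V_k\|_\sigma^2+\int S_kV_k\,d\sigma\Big).\end{aligned}$$

Write $F=\mathbb E_c\ell_c+\varepsilon\,\mathbb E_cs_c\ell_c+R$. Equations (3.1) and (3.5), with weak lower semicontinuity of the norm, give
$$\liminf\ \varepsilon^{-2}\min F\ge J(U).$$

Conversely, let $V$ be as in Lemma 2, and take the proxies $\mathbf z_c(\varepsilon)$. Their distribution also tends to $\sigma$, so its Wasserstein distance from the distribution of the $\mathbf w_c$ tends to zero. We can thus assign them to the classes with $\mathbb E_c\|\mathbf z_c(\varepsilon)-\mathbf w_c\|^2\to0$. Cauchy–Schwarz gives $\mathbb E_cs_cV(\mathbf z_c(\varepsilon))\to\int SV\,d\sigma$. Since $u^\varepsilon/\varepsilon\to V$ in $H$, these competitors have $\varepsilon^{-2}F\to J(V)$.

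Taking the infimum over $V$, we obtain
$$J(U)\le\liminf\frac{\min F}{\varepsilon^2}\le\limsup\frac{\min F}{\varepsilon^2}\le-\sum_{k>t}\frac{\|S_k\|_\sigma^2}{4\rho_k}.\tag{3.8}$$
Completing squares in $J(U)$ shows that equality holds throughout and that $U_k=-S_k/(2\rho_k)$ for $k>t$. By (3.4),
$$\frac{\operatorname{Gap}^2}{\varepsilon^2}\to\frac{\|\nabla U\|_\sigma^2}{\beta^2}=\sum_{k>t}\gamma_k^2\|S_k\|_\sigma^2.\tag{3.9}$$
Lemma 3 now proves (b).

For (a), fix a harmonic $S^*$ of degree $t+1$ with $\|S^*\|_\sigma=1$. Choose positive rational numbers $a_c=1+\varepsilon S^*(\mathbf z_c)+o(\varepsilon)$, uniformly in $c$, with mean 1. Clearing denominators gives integer class sizes.

Lemma 2 with $V=-S^*/(2\rho_{t+1})$, keeping the original labels, gives $\limsup\varepsilon^{-2}\min F\le-1/(4\rho_{t+1})$. Equality in (3.8) then yields
$$\sum_{k>t}\|S_k\|_\sigma^2/\rho_k\ge1/\rho_{t+1}.$$
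As $\|S\|_\sigma\le1$ and $\rho_k$ is strictly increasing, this forces $S=S_{t+1}$ and $\|S\|_\sigma=1$. Now apply (3.9). □

The condition $\beta\le D/2$ covers Lee's scale in every dimension. His penalty therefore changes the worst-case constant from $\gamma_1$ to $\gamma_2$, and a larger $\alpha$ brings no further first-order gain.

## 3.3 From the Gap to Misclassification

A gap does not by itself imply an error, because the feature may move into a region with no proxies. To exclude this, we use optimality under an exchange of two classes.

**Proposition 4.** *There is $\varepsilon_0>0$ such that the following holds whenever $\max_c|a_c-1|\le\varepsilon_0$. For every $\eta>0$ there is a constant $B$ such that, for large $C$ and at every global minimizer, any two correct classes $c,j$ with $\|\mathbf x_c-\mathbf w_c\|\ge\eta$ satisfy*
$$0\le\mathbf x_c^\top(\mathbf w_c-\mathbf w_j)\le2\|\mathbf w_c-\mathbf w_j\|^2,\qquad|a_c-a_j|\le B\|\mathbf w_c-\mathbf w_j\|^2.\tag{3.10}$$

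*Proof.* Assume $c\ne j$. By Proposition 3, a small $\varepsilon_0$ and a large $C$ make $\|u\|_H$ as small as we need. We may therefore assume (3.6), that all $a_i\le2$, and that all gaps are at most 1.

By (3.2), $\mathbf w_i=\mathbf x_i+\mathbf g(\mathbf x_i)$, where
$$\mathbf g(\mathbf x)=\nabla v(\mathbf x)/\beta+\Big(\sqrt{1-\|\nabla v(\mathbf x)\|^2/\beta^2}-1\Big)\mathbf x.$$
The Lipschitz constant of $\mathbf g$ is at most $A\|u\|_H\le\frac12$. Thus $\|\mathbf x_c-\mathbf x_j\|\le2\|\mathbf w_c-\mathbf w_j\|$.

The margins $\mathbf x_c^\top(\mathbf w_c-\mathbf w_j)$ and $\mathbf x_j^\top(\mathbf w_j-\mathbf w_c)$ are nonnegative, and their sum is $(\mathbf x_c-\mathbf x_j)^\top(\mathbf w_c-\mathbf w_j)$. Each is therefore at most $2\|\mathbf w_c-\mathbf w_j\|^2$. This proves the first claim.

Using $\mathbf x_c$ as a trial feature for class $j$ gives $\ell_j-\ell_c\le\beta\mathbf x_c^\top(\mathbf w_c-\mathbf w_j)$. The same holds with the classes reversed, so
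$$|\ell_c-\ell_j|\le2\beta\|\mathbf w_c-\mathbf w_j\|^2.\tag{3.11}$$

Now apply Lemma 1, taking $\boldsymbol\xi_c$ to be the unit tangent pointing toward $\mathbf x_c$ and all other $\boldsymbol\xi_i$ to be zero. Keep the features fixed and put
$$L_i(h)=\tfrac\beta2\|\mathbf x_i-\mathbf w_i(h)\|^2+\log\mathbb E_lK(\mathbf x_i,\mathbf w_l(h)).$$
The first two derivatives of the logarithmic term are $O(1/C)$. Hence $|L_i'|+|L_i''|\le A/C$ for $i\ne c$, and $|L_c''|\le A$. The gap of class $c$ lies in $[\eta,1]$, so $\mathbf x_c^\top\boldsymbol\xi_c\ge\sqrt3\,\eta/2$. For large $C$,
$$L_c'(0)-L_j'(0)=-\beta\mathbf x_c^\top\boldsymbol\xi_c+O(1/C)\le-\beta\eta/2.$$

The penalty is constant along the curves, so $\Phi(h)=\sum_ia_iL_i(h)$ has a minimum at $0$. Since $|\Phi''|\le A$, we get $\Phi(h)\le\Phi(0)+Ah^2$.

After moving the proxies, exchange the feature–proxy pairs of classes $c$ and $j$. This preserves the set of proxies and the penalty. With $\tau=a_j-a_c$, global optimality gives
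$$0\le\Phi(h)-\Phi(0)+\tau\big(L_c(h)-L_j(h)\big).$$
For $h=\theta\tau$ with small $\theta>0$, it follows that
$$0\le A\theta^2\tau^2+|\tau|\,|\ell_c-\ell_j|-\theta\tau^2\beta\eta/2.$$
Fix $\theta$ so that also $A\theta\le\beta\eta/4$. Then $|\ell_c-\ell_j|\ge\theta\beta\eta|\tau|/4$, and (3.11) gives the second claim. □

Thus, among correct classes with a definite gap, the class size changes at most quadratically with the position of the proxy. In low dimension, such a function takes few values. The next lemma is a form of the borderline Morse–Sard theorem (see [16]), and we include a direct proof.

**Lemma 4.** *Let $\Gamma\subset\mathbb R^2\times\mathbb R$ be compact. Suppose that $|a-a'|\le B\|\mathbf y-\mathbf y'\|^2$ for all $(\mathbf y,a),(\mathbf y',a')\in\Gamma$. Then the projection of $\Gamma$ to $\mathbb R$ has Lebesgue measure zero.*

*Proof.* For a closed square $Q$ of side $r$, let $m(Q)$ be the measure of $\{a:(\mathbf y,a)\in\Gamma,\ \mathbf y\in Q\}$. Then $M=\sup_Qm(Q)/r^2\le2B$.

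Divide $Q$ into $n^2$ equal squares. If one of them contains no $\mathbf y$ from $\Gamma$, then $m(Q)\le(1-n^{-2})Mr^2$. Otherwise, any two such points in $Q$ are joined by a chain of such points with at most $2n$ steps, each of squared length at most $5r^2/n^2$. In this case $m(Q)\le10Br^2/n$.

Hence $M\le\max\{(1-n^{-2})M,\ 10B/n\}$ for all $n$, which forces $M=0$. □

**Theorem 3.** *Let $D\in\{2,3,4\}$ and $\delta>0$. There is $\varepsilon_0>0$, depending only on $\delta,D,\beta,t$, with the following property. Suppose that $\max_c|a_c-1|\le\varepsilon_0$, and that the empirical distribution of the $a_c$ converges, as $C\to\infty$, to a distribution with a density. Then every sequence of global minimizers of (2.1) satisfies*
$$\limsup_{C\to\infty}\ \mathrm{accuracy}\le\delta.$$

*Proof.* The imbalance $\varepsilon_1$ has a positive limit. For small $\varepsilon_0$, Theorem 1 provides a fixed $\eta>0$ such that, for large $C$, all but $\delta C/2$ classes have gaps in $[\eta,1]$. The exceptional classes contain at most a fraction $\delta$ of the images. It remains to show that only $o(C)$ of the other classes are correct.

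Partition $\{(\mathbf x,\mathbf w)\in\mathbb S\times\mathbb S:\eta\le\|\mathbf x-\mathbf w\|\le1\}$ into finitely many cells of diameter at most $r$. Fix a cell and a point $(\mathbf x^*,\mathbf w^*)$ in it. Let $\pi$ be the orthogonal projection onto $\{\mathbf x^*,\mathbf w^*\}^\perp$. This space has dimension $D-2\le2$, and we regard it as a subspace of $\mathbb R^2$.

For two correct classes in the cell, put $\mathbf d=\mathbf w_c-\mathbf w_j$. From (3.10) and $\mathbf w_c^\top\mathbf d=\|\mathbf d\|^2/2$, we get
$$|\mathbf d^\top\mathbf x^*|\le3r\|\mathbf d\|,\qquad|\mathbf d^\top\mathbf w^*|\le3r\|\mathbf d\|.$$
The angle between $\mathbf x^*$ and $\mathbf w^*$ lies between $\eta$ and $60^\circ$. Taking $r$ small in terms of $\eta$ therefore gives $\|\mathbf d\|\le2\|\pi\mathbf d\|$. Consequently,
$$|a_c-a_j|\le4B\|\pi\mathbf w_c-\pi\mathbf w_j\|^2.$$

Suppose that, along a subsequence, the correct classes in this cell form at least a fixed positive fraction of all classes. Along a further subsequence, their sets of points $(\pi\mathbf w_c,a_c)$ converge in the Hausdorff metric. The limit satisfies the hypothesis of Lemma 4, so its projection $\Lambda\subset\mathbb R$ is compact and has measure zero.

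Every closed neighborhood of $\Lambda$ eventually contains all these $a_c$. The limiting distribution of the $a_c$ thus gives $\Lambda$ positive mass. This contradicts the existence of a density. □

Lemma 4 fails with $\mathbb R^3$ in place of $\mathbb R^2$ [17], so this proof stops at $D=4$. In general dimension we consider slightly perturbed proxies.

**Theorem 4.** *Fix $\nu>0$, however large. Replace each proxy $\mathbf w_c$ of a global minimizer, independently, by a random unit vector $\hat{\mathbf w}_c$ with density proportional to $\exp(\nu\mathbf w_c^\top\hat{\mathbf w}_c)$. Place the features at their loss minimizers for the new proxies. As $C\to\infty$:*

*(a) If the class sizes are equal and $D\ge4$, the accuracy tends to $1$ in probability.*

*(b) If the $a_c$ are uniformly bounded and $\liminf\varepsilon_1>0$, the accuracy tends to $0$ in probability, for every $D\ge2$.*

*Proof.* Constants may now depend on $\nu$. Let $\mathcal T$ be the averaging operator of the noise. Its eigenvalues are the $\kappa_k$ with $\nu$ in place of $\beta$, so they lie in $(0,1]$. The function $\hat u$ of the new proxies has expectation $\mathcal Tu$. By independence, the expectation of $\|\hat u-\mathcal Tu\|_H^2$ is at most $A/C$.

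(a) Proposition 3 gives $\|u\|_H\le Ae_C$. By (3.3) and Markov's inequality, all new gaps are at most $C^{-2/5}$ with probability tending to one. On this event, an incorrect class has another proxy within $2C^{-2/5}$ of its own. The noise densities are bounded, so the expected fraction of classes with such a neighbor is at most
$$AC\cdot C^{-2(D-1)/5}\le AC^{-1/5}.$$

(b) Given any subsequence, pass to a further one along which the original proxy distribution converges to some $\mu$. Then $u$ converges uniformly to a function $u_\infty\in H$ of mean zero, and $u_\infty\ne0$ by Proposition 3.

By independence, the new proxy distribution converges in probability to $\mathcal T\mu$, which has a positive continuous density. Passing to another subsequence, we may assume almost sure convergence. Then $\hat u\to\mathcal Tu_\infty$ in $C^1$. This limit is analytic and nonconstant, so its critical set has measure zero.

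Given $\delta>0$, the lower bound in (3.3) now provides $\eta>0$ such that eventually at least $(1-\delta)C$ gaps exceed $\eta$. Since $\mathcal T\mu$ has full support, every point of $\mathbb S$ is eventually within $\eta$ of some new proxy. All these classes are therefore incorrect. As $\delta$ is arbitrary and the $a_c$ are bounded, the accuracy tends to zero. □

# Chapter 4. Examples and Results

## 4.1 Class Sizes

**One additional image.** Give each class a fixed number $n$ of images, and let $C\to\infty$. At a global minimizer, every gap is $o(\omega_C)$. Now add one image to one class. Then $\varepsilon_1=2(C-1)/(CN)$, and Theorem 1 shows that 99% of the classes have a gap of order $1/N$.

**An arithmetic progression.** Let $D\le4$ and $n_c=mC+c$, where $m$ is a fixed integer. Any two class sizes have ratio below $1+1/m$, and the $a_c$ become uniformly distributed on an interval. If $m$ is large enough, Theorem 3 shows that for all large $C$, every global minimizer strictly misclassifies more than 99% of the training images. This holds for every $\alpha\ge0$. The model is able to fit these data, since placing every feature on its own proxy gives accuracy one.

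## 4.2 Constants

Table 4.1 evaluates Theorem 2 at $\beta=1$. Its last column describes the constants after the limit $C\to\infty$ has been taken.

Table 4.1: Worst-case limit of $\operatorname{Gap}/\varepsilon_2$ at global minimizers.

| Loss | $D=2$ | $D=3$ | $D\to\infty$ |
|---|---|---|---|
| Softmax-loss ($\gamma_1$) | 0.403 | 0.417 | $\sim D^{-1/2}$ |
| With the mean penalty, any $\alpha>0$ ($\gamma_2$) | 0.146 | 0.095 | $\sim D^{-3/2}/\sqrt2$ |

# Chapter 5. Conclusion

With many classes in a fixed dimension, unequal class sizes make non-uniform proxies optimal, and this displaces the features. A penalty on finitely many moments suppresses the non-uniformity in those moments, but it reappears in higher spherical harmonics. At Lee's scale, the mean penalty reduces the worst-case gap by exactly the asymptotic factor $\gamma_1/\gamma_2$. In dimensions up to four, the remaining gap can destroy nearly all training accuracy at the global optimum.

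We have not proved the accuracy statement for unperturbed minimizers when $D\ge5$. Our results are also asymptotic in $C$, and they do not cover the experiments of [1], where the dimension exceeds the number of classes. Determining how many classes are needed for these errors to appear remains open.

# Bibliography

[1] J. Lee. Analysis and improvement of softmax-loss in deep metric learning. M.S. thesis, Seoul National University, 2021.

[2] Y. Movshovitz-Attias, A. Toshev, T. K. Leung, S. Ioffe, and S. Singh. No fuss distance metric learning using proxies. In *ICCV*, 2017.

[3] V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117, 2020.

[4] J. Lu and S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465.

[5] C. Yaras, P. Wang, Z. Zhu, L. Balzano, and Q. Qu. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. arXiv:2209.09211.

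[6] T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In *ICML*, 2020.

[7] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, and Z. Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351.

[8] J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587.

[9] C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 118, 2021.

[10] C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. arXiv:2208.05512.

[11] W. Hong and S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725.

[12] A. Bondarenko, D. Radchenko, and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 178, 2013.

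[13] D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 28, 1974.

[14] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 1964.

[15] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. In *AISTATS*, 2019.

[16] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the AMS*, 117, 1993.

[17] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111, 1983.
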